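# The Optimal Order of the Excess Error in Adaptive Stochastic Approximation for Smooth, Strongly Monotone Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—In root finding and gradient-based optimization with $n$ noisy measurements, the benchmark mean-square error is $V/n$, where $V$ depends on the Hessian (Jacobian) matrix and the noise covariance at the solution. Spall's adaptive simultaneous perturbation algorithm attains this benchmark asymptotically per iteration, using three measurements per iteration. Later methods attain it per measurement, up to a remainder. This paper determines the smallest possible order of that remainder. We assume a strongly monotone Lipschitz function with known constants and $s\ge3$ bounded derivatives near the root. The noise is driven by independent samples, has six moments, and depends smoothly on the parameter. If $n$ is known in advance, the minimax remainder has order $(\log n)^{s/(s-1)}/n^2$. If the measurement points must be chosen without knowledge of $n$, the best order that can hold for all $n$ is $n^{s/(3s-2)}/n^2$. At the smoothness assumed by Spall ($s=3$), these orders are $(\log n)^{3/2}/n^2$ and $n^{-11/7}$. The algorithms spend a vanishing fraction of their measurements on simultaneous perturbation estimates. The lower bounds use Gaussian noise and cover all sequential procedures of the respective type. The dimension is fixed, and the gradient-free setting is not treated.**

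***Index Terms*—Adaptive estimation, deficiency, minimax bounds, root finding, simultaneous perturbation, stochastic approximation.**

## I. Introduction

Stochastic approximation (SA) is used to find the root $\theta^*$ of a function $g:\mathbb R^p\to\mathbb R^p$ that can only be measured with noise. In the main example, $g$ is the gradient of a loss function. Let $H$ be the Jacobian of $g$ at $\theta^*$ (the Hessian of the loss), and let $\Sigma$ be the noise covariance there. An SA recursion with the ideal gain $H^{-1}/k$ has asymptotic mean-square error (MSE) $V/n$ after $n$ measurements, where

$$V=\operatorname{trace}(H^{-1}\Sigma H^{-T}).$$

Since $H$ is unknown, a practical algorithm must adapt to it. This paper asks how close to $V/n$ such an algorithm can come.

Our starting point is the adaptive simultaneous perturbation method of Spall [20]. Its gradient-based version, 2SG, estimates $H$ and $\theta^*$ together from three measurements per iteration. Theorem 3b of [20] shows that the iterates are asymptotically normal, with the ideal covariance when the gain is $1/k$. Per measurement, the asymptotic MSE is therefore $3V/n$. We sharpen that theorem to an expansion

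$$E\|\hat\theta_n-\theta^*\|^2=\frac Vn+O\!\left(\frac{m_n}{n^2}\right) \tag{1.1}$$

in which the order of $m_n$ cannot be improved. Up to a constant factor, $m_n$ is the number of measurements lost relative to the benchmark, which Hodges and Lehmann [8] call the deficiency.

Suppose that $g$ is strongly monotone and Lipschitz with known constants, that it has $s\ge3$ bounded derivatives near $\theta^*$, and that the noise satisfies condition C.3′ below. Then the optimal order is

- $m_n=(\log n)^{s/(s-1)}$ when the budget $n$ is known in advance;
- $m_n=n^{s/(3s-2)}$ when one sequence of measurement points must serve every $n$.

The leading term in (1.1) is classical. It is attained by the adaptive scheme of Lai and Robbins [11] for $p=1$, by that of Wei [22] for general $p$, and by the iterate averaging of Ruppert [18] and Polyak and Juditsky [17]. Recent Newton-type methods with this first-order efficiency include [6] and [21].

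The remainder has been studied under various conditions, which differ from ours and from one another. For iterate averaging, Moulines and Bach [16] give an MSE remainder $O(n^{-7/6})$, and Gadat and Panloup [4] give $O(n^{-5/4})$. Sheshukova *et al.* [19] combine a budget-dependent gain with the Richardson–Romberg extrapolation studied in [1]. Their remainder in the *root* MSE is $O(n^{-3/4})$. Li *et al.* [13] obtain a remainder $O(n^{-3/2})$ for the mean-square gradient, with an algorithm that evaluates each random sample at two points. These are the best bounds known to us.

For $s=3$, the remainders in (1.1) are $(\log n)^{3/2}/n^2$ and $n^{-11/7}$. Both are smaller than $n^{-3/2}$, and each sample is used at one point only. We know of no earlier lower bound of either order over all sequential procedures. Second-order minimax theory for parametric estimation goes back to Levit [12]. The gradient-free half of [20] has a different rate theory, for which see [14] and [23].

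Several ingredients come from earlier work:

- The estimate "mean point minus inverse slope times mean measurement" is central to [11].
- Growing batches are standard [3].
- The derivative estimates combine the perturbation scheme of [20] with higher-order differences in the manner of Fabian [2].
- Cancelling an accumulated error ever more often as a deadline approaches resembles the self-adjusting controls of Jasin [9] in revenue management.
- The lower bounds use the van Trees method [5]. Its use to obtain a logarithmic cumulative design cost follows Keskin and Zeevi [10].

Section II describes the algorithms. Section III gives the regularity conditions and strong convergence. Section IV gives asymptotic normality, the expansion (1.1), and the matching lower bounds. Section V concludes. The proofs are in Appendixes A and B.

## II. The Approach: Methodology and Implementation

### A. Basic Form of Algorithm

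A measurement at $\theta$ is $G(\theta)=g(\theta)+\text{noise}$. The user supplies a smoothness order $s$, an initial point $\theta_1$, and the monotonicity and Lipschitz constants $0<\lambda<\Lambda$ of condition C.1. Put

$$a=\lambda/\Lambda^2,\qquad \rho=(1-\lambda^2/\Lambda^2)^{1/2},\qquad \kappa=\rho^{-1/3}.$$

The *main run* proceeds in stages. Stage $j$ takes $N_j$ measurements at $\theta_j$, computes their mean $\overline G_j$, and forms

$$\theta_j^+=\theta_j-a\overline G_j. \tag{2.1}$$

A separate *auxiliary run* supplies estimates $\hat B$ of $H^{-1}$ and $\hat T$ of the bilinear map $T=H^{-1}Q$, where $Q=\frac12D^2g(\theta^*)$.

Suppose that $n$ measurements have been made in all, of which $n'$ belong to the main run. Let $S$ be the number of stages begun, and let $n_j$ be the number of measurements made in stage $j$. Thus $n_j=N_j$ except possibly for $j=S$. Let $Y$ be the sum of all main-run measurements, and put $\bar\theta=\sum_jn_j\theta_j/n'$. The estimate is

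$$\hat\theta_n=\bar\theta-\frac{\hat BY}{n'}+\frac1{n'}\sum_{j=1}^Sn_j\,\hat T[\theta_j-\bar\theta,\theta_j-\bar\theta]. \tag{2.2}$$

For budgets too small for the constructions below, any fixed output may be used.

### B. Specific Schedules

The auxiliary run has an integer size $m$ and costs at most $(3s+1)m$ measurements.

*Fixed-Budget Schedule:* Perform one auxiliary run with $m=\lceil(\log n)^{s/(s-1)}\rceil$, leaving $n'$ measurements. Let $J$ be the largest integer with $2\sum_{j\le J}\lceil\kappa^j\rceil\le n'$. Set $S=2J$ and

$$N_j=N_{2J+1-j}=\lceil\kappa^j\rceil,\qquad 1\le j\le J,$$

and then add the leftover measurements to $N_J$. The points are

$$\theta_{j+1}=\theta_j^+,\qquad j<J, \tag{2.3a}$$

$$\theta_{j+1}=\theta_J^++\frac1{N_{j+1}}\sum_{i=1}^jN_i(\theta_i^+-\theta_i),\qquad j\ge J. \tag{2.3b}$$

The sum in (2.3b) is $-a$ times the sum of all main-run measurements so far. The growing stages locate the root, and the shrinking stages drive this sum toward zero.

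*Open-Ended Schedule:* Take $N_j=\lceil j^\nu\rceil$ with $\nu=(2s-1)/(s-1)$, and use (2.3a) for every $j$. Before each stage whose index $j$ is a power of 2, perform a fresh auxiliary run with $m=\lceil j^{s/(s-1)}\rceil$. Formula (2.2) uses the latest completed auxiliary run. This schedule does not refer to $n$.

### C. Simultaneous Perturbation Estimates

An auxiliary run of size $m$ first performs the growing stages of the fixed-budget schedule, starting from $\theta_1$ and with $m$ in place of $n'$. Call the resulting point $\tilde\theta=\theta_J^+$.

Put $c=m^{-1/(2s)}$. For $k=1,2$, let the weights $\alpha_{kl}$ solve the Vandermonde system

$$\sum_{l=-1}^{s-2}\alpha_{kl}\,l^i=\mathbf 1\{i=k\},\qquad 0\le i\le s-1.$$

For a direction $v$, define

$$\delta_kG(v)=c^{-k}\sum_{l=-1}^{s-2}\alpha_{kl}\,G(\tilde\theta+lcv).$$

When $s=3$, this uses the same three points as an iteration of 2SG.

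Draw independent vectors $\Delta,\tilde\Delta$ with independent symmetric Bernoulli $\pm1$ entries, and form

$$\hat H=\delta_1G(\Delta)\Delta^T,\qquad \hat Q[x,y]=\frac{\delta_2G(\Delta+\tilde\Delta)-\delta_2G(\Delta-\tilde\Delta)}4(\Delta^Tx)(\tilde\Delta^Ty). \tag{2.4}$$

This takes $3s$ measurements for any $p$. Let $\overline H$ and $\overline Q$ be the means of $m$ such replications. Set $\hat B=\overline H^{-1}$ if the least singular value of $\overline H$ is at least $\lambda/2$, and $\hat B=0$ otherwise. Finally, set $\hat T=\hat B\overline Q$.

### D. Motivation for the Form of the Algorithm

The following account is informal. Let $M$ be the total noise in the main run. Summing the Taylor expansions of the measurements gives

$$n'(\bar\theta-\theta^*)\approx-H^{-1}M+H^{-1}Y-\sum_jn_jT[\theta_j-\theta^*,\theta_j-\theta^*].$$

The first term produces $V/n$. Formula (2.2) estimates and removes the other two.

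Each stage contributes $O(1)$ to the curvature term, so that term has size $S$. After correction its squared size is $S^2m^{-(s-2)/s}$. Balancing this against the cost $m$ of the auxiliary run gives $m\asymp S^{s/(s-1)}$. It is therefore desirable to use few stages.

On the other hand, $Y$ has the size of the noise in the last stage, namely $N_S^{1/2}$. With a known budget, the last stage can have bounded size while $S\asymp\log n$. Without one, every stage may be the last. The corrected term then has squared size $N_S/S\asymp n/S^2$, and balancing this against $m$ gives $m\asymp n^{s/(3s-2)}$.

## III. Strong Convergence

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random quantity. Below, $K$ and $r_0$ are positive constants that the algorithm need not know.

- **C.1:** $\|\theta_1-\theta^*\|\le K$, and for all $\theta,\theta'$,
$$(\theta-\theta')^T(g(\theta)-g(\theta'))\ge\lambda\|\theta-\theta'\|^2,\qquad \|g(\theta)-g(\theta')\|\le\Lambda\|\theta-\theta'\|.$$
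- **C.2:** For an integer $s\ge3$, $g$ is $s$ times continuously differentiable on the ball $\|\theta-\theta^*\|\le r_0$. Its derivatives of orders $2,\dots,s$ are bounded there by $K$.
- **C.3:** Conditionally on the past and on the current measurement point $\theta$, the noise has mean zero, covariance $\Sigma(\theta)$, and $L^q$ norm at most $K(1+\|\theta-\theta^*\|)$, for some $q>2$. The function $\Sigma(\cdot)$ is continuous at $\theta^*$, and $\Sigma=\Sigma(\theta^*)$.

*Comments on Conditions C.1–C.3:* In optimization, C.1 says that the loss is strongly convex with a Lipschitz gradient. The Jacobian need not be symmetric. For $s=3$, C.2 asks for four derivatives of the loss, as in [20], and only near the solution.

The conditions are not nested with those of [20]. Several conditions there concern the behavior of the iterates and Hessian estimates. Ours concern only $g$ and the noise, but require global monotonicity and known $\lambda$ and $\Lambda$.

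**Theorem 1:** *Let C.1–C.3 hold. Under the open-ended schedule, $\hat\theta_n\to\theta^*$ and $\overline H\to H$ almost surely (a.s.).*

## IV. Asymptotic Distribution and Efficiency Analysis

### A. Asymptotic Distribution

Throughout, $n$ counts every measurement, including the auxiliary ones.

**Theorem 2:** *Let C.1–C.3 hold. Under either schedule,*

$$n^{1/2}(\hat\theta_n-\theta^*)\xrightarrow{\text{dist}}N(0,H^{-1}\Sigma H^{-T}).$$

This removes the factor $\sqrt3$ in the root MSE ratio of [20, Sec. IV-B], as iterate averaging also does. The new results are in the next two subsections.

### B. Efficiency Analysis: Upper Bounds

An expansion beyond the leading term requires more structure in the noise.

- **C.3′:** C.3 holds with $q=6$. The noise in the $k$th measurement, taken at $\theta$, is $e(\theta,\xi_k)$. The $\xi_k$ are independent and identically distributed, and independent of the user's random numbers. For all $\theta,\theta'$, we have $Ee(\theta,\xi)=0$, $\|e(\theta,\xi)\|_6\le K(1+\|\theta-\theta^*\|)$, and
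$$\|e(\theta,\xi)-e(\theta',\xi)\|_4\le K\|\theta-\theta'\|,\qquad \|\Sigma(\theta)-\Sigma-\Sigma'(\theta-\theta^*)\|\le K\|\theta-\theta^*\|^2,$$
where $\Sigma'$ is a linear map of norm at most $K$.

*Comments on C.3′:* The condition holds for independent, identically distributed additive noise with mean zero and six moments. It also allows parameter-dependent noise, such as the stochastic gradient of least-squares regression with enough moments. The algorithm never observes or reuses $\xi_k$.

In the next two theorems, $\bar e$ is the mean of the $n'$ noise terms in the main run. The constants $C$ and $n_0$ depend only on $p,s,\lambda,\Lambda,K,r_0$.

**Theorem 3a—Fixed Budget:** *Let C.1, C.2, and C.3′ hold, and put $m_n=(\log n)^{s/(s-1)}$. Under the fixed-budget schedule, for all $n\ge n_0$,*

$$\left|E\|\hat\theta_n-\theta^*\|^2-\frac Vn\right|\le\frac{Cm_n}{n^2},\qquad E\|\hat\theta_n-\theta^*+H^{-1}\bar e\|^2\le\frac{Cm_n}{n^2}. \tag{4.1}$$

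**Theorem 3b—Open-Ended:** *Let C.1, C.2, and C.3′ hold. Under the open-ended schedule, (4.1) holds for all $n\ge n_0$ with $m_n=n^{s/(3s-2)}$.*

### C. Efficiency Analysis: Lower Bounds

A *procedure* chooses each measurement point as a measurable function of the earlier data and independent random numbers. After $n$ measurements it reports an estimate $\check\theta_n$ in the same way. A procedure is *open-ended* if one rule for choosing the points is used for all $n$.

Fix $p,s,\lambda,\Lambda,K,r_0,\theta_1$, and $\sigma>0$. Let $\mathcal G$ be the set of gradient functions $g$ satisfying C.1 and C.2, measured with independent additive $N(0,\sigma^2I)$ noise. Define the worst-case excess

$$\mathcal E_n=\sup_{g\in\mathcal G}\ n^2\left(E_g\|\check\theta_n-\theta^*(g)\|^2-\frac{V(g)}n\right).$$

Below, $c_0>0$ and $n_0$ depend only on the fixed constants.

**Theorem 4a—Fixed Budget:** *For every $n\ge n_0$, every procedure satisfies*

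$$\mathcal E_n\ge c_0(\log n)^{s/(s-1)}.$$

**Theorem 4b—Open-Ended:** *For every $n\ge n_0$, every open-ended procedure satisfies*

$$\max_{n/2\le k\le n}\mathcal E_k\ge c_0\,n^{s/(3s-2)}.$$

Gaussian noise satisfies C.3′ after $K$ is enlarged, so Theorems 3a and 3b hold uniformly on $\mathcal G$. Both orders are therefore minimax.

Theorem 4b applies in particular to 2SG and to iterate averaging, for any gain sequences chosen without reference to $n$. It also shows that advance knowledge of the budget cannot be dropped from Theorem 3a.

## V. Concluding Remarks

Under C.1, C.2, and C.3′ with $s=3$, adaptation costs of order $(\log n)^{3/2}$ measurements in the worst case when the budget is known, and of order $n^{3/7}$ when it is not. Additional smoothness moves these orders toward $\log n$ and $n^{1/3}$.

The results concern orders in $n$ for a fixed dimension and fixed problem constants. We have not optimized the multiplying constants, which may be large for ill-conditioned problems, and we have not studied finite-sample performance numerically. That caution is relevant for averaging-type estimates [15], [20].

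## Appendix A
## Proofs of the Convergence Results and Upper Bounds

Translate so that $\theta^*=0$, and write $x_j,x_j^+,\bar x$ for $\theta_j,\theta_j^+,\bar\theta$. Constants $C$, and those in $O(\cdot)$ and $\asymp$, depend only on $p$ and the constants in the conditions. Let $\eta_j$ be the sum of the $n_j$ noise terms in stage $j$, and let $M=\sum_j\eta_j$. We use Burkholder's inequality for martingale differences [7] in the form

$$\Big\|\sum_ke_k\Big\|_q\le C_q\Big(\sum_k\|e_k\|_q^2\Big)^{1/2},\qquad q\ge2.$$

By C.1, the map $x\mapsto x-ag(x)$ has Lipschitz constant $\rho$. Hence $\|I-aH\|\le\rho$. Also $\|H^{-1}\|\le1/\lambda$.

Put $r(x)=g(x)-Hx$ and $\tilde r(x)=r(x)-Q[x,x]$. Then

$$\|r(x)-r(y)\|\le C(\|x\|+\|y\|)\|x-y\|,\qquad \|\tilde r(x)-\tilde r(y)\|\le C(\|x\|+\|y\|)^2\|x-y\|. \tag{A1}$$

These follow from C.2 when both points are in its ball, and from C.1 otherwise. Since also $\|r(x)\|\le2\Lambda\|x\|$, we have $\|r(x)\|\le C\|x\|^{3/2}$.

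In the fixed-budget schedule, $N_j\asymp\kappa^{\min(j,2J+1-j)}$ and $\kappa^J\asymp n'$. In the open-ended schedule, $\nu>2$ and $S^{\nu+1}\asymp n'$. It follows that for both schedules

$$\sum_jN_j^{-1/2}\le C,\qquad \sum_{j\le S}N_j\le Cn',\qquad S\le Cn^{1/3},\qquad N_S\le Cn/S,$$

$$m\asymp m_n\asymp S^{s/(s-1)},\qquad n-n'\le Cm,\qquad N_S\le CmS. \tag{A2}$$

Set $N_0=1$. For $0\le i<j\le S$, define

$$\omega_{ij}=\begin{cases}N_i/n'&\text{in the fixed-budget schedule, if }i\le J<j,\\ \kappa^{-2(j-i)}&\text{otherwise.}\end{cases}$$

These weights satisfy

$$\sum_{i<j}\omega_{ij}\le C,\qquad \sum_{i<j}\omega_{ij}N_i^{-1/2}\le CN_j^{-1/2},\qquad \sum_{j>i}\omega_{ij}N_j\le CN_i. \tag{A3}$$

For the geometric weights, use $N_j/N_i\le C\kappa^{j-i}$, which holds in both schedules. For the others, use $\sum_jN_j\le Cn'$ and $\sum_{i\le J}N_i^{1/2}\le C(n')^{1/2}$.

**Lemma 1—Stability:** *Let $v_j,v_j^+$ be elements of a normed space that satisfy the linear relations (2.3) of the schedule in use. Suppose that $\|v_1\|\le f_0$ and*

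$$\|v_j^+\|\le(\rho+C_0N_j^{-1/2})\|v_j\|+f_j,\qquad 1\le j<S,$$

*with all $f_j\ge0$. Then $\|v_j\|\le C\sum_{0\le i<j}\omega_{ij}f_i$ for $j\le S$, where $C$ may also depend on $C_0$.*

*Proof:* Put $\rho_j=\rho+C_0N_j^{-1/2}$. By (A2), a product of $l$ consecutive $\rho_j$ is at most $C\rho^l$. For all stages of the open-ended schedule, and for $j\le J$ in the other, iteration gives

$$\|v_j\|\le C\sum_{i<j}\rho^{j-i}f_i,\qquad \|v_j^+\|\le C\sum_{i\le j}\rho^{j-i}f_i.$$

Since $\rho=\kappa^{-3}$, this proves the claim for those stages.

For the shrinking stages, let $F=\sum_{i\le J}N_if_i/n'$. The preceding bounds give $\|v_J^+\|\le CF$ and $\sum_{l\le J}N_l(\|v_l\|+\|v_l^+\|)\le Cn'F$.

Put $y_j=N_j(v_j-v_J^+)$ for $j>J$. By (2.3b), $\|y_{J+1}\|\le Cn'F$ and $y_{j+1}=N_j(v_j^+-v_J^+)$. Therefore

$$\|y_{j+1}\|\le\rho_j\|y_j\|+N_j(CF+f_j).$$

Iterate, divide by $N_j$, and use $N_i/N_j\le C\kappa^{j-i}$ and $\rho\kappa=\kappa^{-2}$. This gives $\|v_j\|\le CF+C\sum_{J<i<j}\kappa^{-2(j-i)}f_i$. Q.E.D.

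**Lemma 2—Moments:** *Under C.1 and C.3,*

$$\|x_j\|_q\le CN_j^{-1/2},\qquad \|\eta_j\|_q\le CN_j^{1/2},\qquad \|Y\|_q\le CN_S^{1/2}.$$

*In the fixed-budget schedule, also $\|x_J^+\|_q\le C(n')^{-1/2}$.*

*Proof:* Burkholder's inequality gives $\|\eta_j\|_q\le CN_j^{1/2}(1+\|x_j\|_q)$. Since $x_j^+=x_j-ag(x_j)-a\eta_j/N_j$, Lemma 1 applies in $L^q$ with $f_j=CN_j^{-1/2}$. Together with (A3), this gives the bounds on $x_j$, $\eta_j$, and $x_J^+$.

In the fixed-budget schedule, (2.3b) gives

$$aY=N_S(x_J^+-x_S)+aN_Sg(x_S)+a\eta_S. \tag{A4a}$$

In the open-ended schedule, summation by parts gives

$$aY=x_1+\sum_{1<j<S}(N_j-N_{j-1})x_j-N_{S-1}x_S+an_Sg(x_S)+a\eta_S. \tag{A4b}$$

The bound on $Y$ follows term by term, using $\sum_{1<j<S}(N_j-N_{j-1})N_j^{-1/2}\le2N_S^{1/2}$. Q.E.D.

**Lemma 3—Auxiliary Estimates:** *Under C.1–C.3, for large $m$,*

$$E\|\overline H-H\|^2+E\|\hat B-H^{-1}\|^2\le Cm^{-(s-1)/s},\qquad E\|\hat T-T\|^2\le Cm^{-(s-2)/s}.$$

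*Proof:* By Lemma 2, $E\|\tilde\theta\|^2\le C/m$. Let $k=1$ refer to $\overline H$ and $k=2$ to $\overline Q$. The contribution of the measurement noise is an average of martingale differences, with mean square at most $C/(mc^{2k})$.

The noise-free part is always bounded by $Cc^{1-k}$, because $g$ is Lipschitz and $\sum_l\alpha_{kl}=0$. The event $\|\tilde\theta\|>r_0/2$ has probability at most $C/m$, so it adds at most $Cc^{2-2k}/m$ to the MSE.

Off that event, all measurement points lie in the ball of C.2 when $m$ is large. By Taylor's theorem, the noise-free part of $\delta_kG(v)$ is then

$$\frac1{k!}D^kg(\tilde\theta)[v,\dots,v]+O(c^{s-k}).$$

Substitute the leading terms in (2.4). They give bounded replications that are conditionally independent given $\tilde\theta$. Their mean is $D^kg(\tilde\theta)/k!$, by polarization and $E\Delta\Delta^T=E\tilde\Delta\tilde\Delta^T=I$. This mean is within $K\|\tilde\theta\|$ of its value at zero.

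The total MSE is thus $O(c^{2s-2k}+m^{-1}c^{-2k})=O(m^{-(s-k)/s})$. The definition of $\hat B$ gives $\|\hat B\|\le2/\lambda$ and $\|\hat B-H^{-1}\|\le2\lambda^{-2}\|\overline H-H\|$. Finally,

$$\hat T-T=\hat B(\overline Q-Q)+(\hat B-H^{-1})Q.$$

Q.E.D.

### Proof of Theorem 1

By Lemma 2, $\sum_jE\|x_j\|^2<\infty$, so $x_j\to0$ a.s. Hence $\bar x$, $\sum_jn_j\|x_j-\bar x\|^2/n'$, and $\sum_jn_jg(x_j)/n'$ all tend to zero a.s. The noise terms have bounded second moments, so $M/n'\to0$ a.s. by the martingale strong law. Thus $Y/n'\to0$ a.s.

The sizes of the auxiliary runs grow geometrically, so the bounds in Lemma 3 are summable. Therefore $\overline H\to H$, $\hat B\to H^{-1}$, and $\hat T\to T$ a.s. The result follows from (2.2). Q.E.D.

### Proof of Theorem 2

Summing the measurements gives the exact identity

$$n'\bar x=H^{-1}\Big(Y-M-\sum_jn_jr(x_j)\Big). \tag{A5}$$

We have $\sum_jn_j\|x_j-\bar x\|^2\le\sum_jn_j\|x_j\|^2$, and the right side has mean $O(S)$. By (2.2), (A1), (A2), and Lemmas 2 and 3,

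$$n'\hat\theta_n+H^{-1}M=O_P(N_S^{1/2}+S)=o_P(n^{1/2}).$$

For each $\epsilon>0$, C.3 gives $\|\Sigma(x)-\Sigma\|\le\epsilon+C_\epsilon\|x\|^2$. Hence $\sum_jn_j\Sigma(x_j)/n'\to\Sigma$ in $L^1$. The noise terms are bounded in $L^q$ with $q>2$, which gives the Lindeberg condition. The martingale central limit theorem [7, Cor. 3.1] now yields $M/\sqrt{n'}\to N(0,\Sigma)$ in distribution. Finally, $n'/n\to1$. Q.E.D.

For Theorem 3, the Cauchy–Schwarz inequality is too crude for the cross terms with $M$, since $M$ has size $n^{1/2}$. The next lemma supplies the required cancellation.

**Lemma 4—Covariances:** *Under C.1, C.2, and C.3′, we have $\|\bar x\|_4\le Cn^{-1/2}$ and:*

*a)* $E(MM^T)=n'\Sigma+O(S)$;

*b)* $E(F\otimes M)=O(S)$ *when $F$ is $\sum_jn_j\tilde r(x_j)$, $\sum_jn_jx_j\otimes x_j$, or $n'\bar x\otimes\bar x$;*

*c)* $E(YM^T)=O(N_S^{1/2})$.

*Proof:* We have $\|r(x_j)\|_4\le C\|x_j\|_6^{3/2}\le CN_j^{-3/4}$. By Hölder's inequality and (A2), $\sum_jN_j^{1/4}\le CS^{3/4}n^{1/4}\le Cn^{1/2}$. The bound on $\bar x$ follows from (A5), Lemma 2, and $\|M\|_4\le Cn^{1/2}$. The rest of the proof has four parts.

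*Part 1 (Linearized run and proof of a).* Let $\eta_j^0$ be the sum of $e(0,\xi_k)$ over stage $j$. By C.3′ and Lemma 2,

$$\|\eta_j-\eta_j^0\|_2\le CN_j^{1/2}\|x_j\|_2\le C. \tag{A6}$$

Define $z_j$ by $z_1=0$, by $z_j^+=(I-aH)z_j-a\eta_j^0/N_j$, and by the relations (2.3). Then $z_j=\sum_{1\le i<j}A_{ij}\eta_i^0$ for deterministic matrices $A_{ij}$. Lemma 1, applied to a single input, and (A3) give

$$\|A_{ij}\|\le C\omega_{ij}/N_i,\qquad \|z_j\|_4\le CN_j^{-1/2}.$$

The difference $w_j=x_j-z_j$ satisfies (2.3) and

$$w_j^+=(I-aH)w_j-ar(x_j)-a(\eta_j-\eta_j^0)/N_j.$$

Apply Lemma 1 in $L^2$ with $f_j=C/N_j$. The last inequality in (A3) then gives

$$\sum_jN_j\|w_j\|_2\le CS. \tag{A7}$$

Now $E(MM^T)=\sum_jn_jE\Sigma(x_j)$ and $Ex_j=Ew_j$. The expansion of $\Sigma(\cdot)$ in C.3′, with (A7) and Lemma 2, proves a).

*Part 2 (Influence of one stage).* Fix $1\le i<S$. Let $x_j^{(i)}$ be the run obtained by replacing $\eta_i$ by zero, keeping the $\xi_k$ of all other stages. Put $d_{ij}=x_j-x_j^{(i)}$. These differences satisfy (2.3), vanish for $j\le i$, and receive the input $-a\eta_i/N_i$ at stage $i$.

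At a later stage $l$, the noise sums of the two runs differ by at most $CN_l^{1/2}\|d_{il}\|_4$ in $L^4$, by C.3′ and Burkholder's inequality. Lemma 1 and (A3) give

$$\|d_{ij}\|_4\le C\omega_{ij}N_i^{-1/2}\le CN_j^{-1/2}. \tag{A8}$$

The linearized influence $A_{ij}\eta_i^0$ satisfies the same bounds.

The difference $u_{ij}=d_{ij}-A_{ij}\eta_i^0$ obeys the linear recursion with matrix $I-aH$. Its input has $L^2$ norm at most $C/N_i$ at stage $i$, by (A6). At a stage $l>i$, the input consists of $-a(r(x_l)-r(x_l^{(i)}))$ and $-a/N_l$ times the difference of the noise sums. By (A1) and (A8), its $L^2$ norm is at most $C\omega_{il}(N_iN_l)^{-1/2}$. With $\omega_{ii}=1$, Lemma 1 and (A3) give

$$\sum_{i<j}N_i^{1/2}\|u_{ij}\|_2\le C\sum_{l<j}\omega_{lj}N_l^{-1/2}\sum_{i\le l}\omega_{il}\le CN_j^{-1/2}. \tag{A9}$$

Conditionally on the $\xi_k$ of all other stages, $\eta_i$ has mean zero and $x_j^{(i)}$ is fixed. Also, $\eta_i$ is uncorrelated with functions of $x_j$ when $i\ge j$. Hence, for each function $f$ used below,

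$$E[f(x_j)\otimes M]=\sum_{1\le i<j}E\big[(f(x_j)-f(x_j-d_{ij}))\otimes\eta_i\big]. \tag{A10}$$

By (A1), (A3), (A8), and Hölder's inequality,

$$E[x_j\otimes M]=O(1),\qquad E[r(x_j)\otimes M]=O(N_j^{-1/2}),\qquad E[\tilde r(x_j)\otimes M]=O(N_j^{-1}). \tag{A11}$$

*Part 3 (Proof of b).* The first case follows from (A11).

For the second, take $f(x)=x\otimes x$. The difference in (A10) is

$$x_j\otimes d_{ij}+d_{ij}\otimes x_j-d_{ij}\otimes d_{ij}.$$

Replace $x_j$, $d_{ij}$, and $\eta_i$, one factor at a time, by $z_j$, $A_{ij}\eta_i^0$, and $\eta_i^0$. By Hölder's inequality with exponents $(2,4,4)$, the $i$th term changes by at most

$$C\left(\omega_{ij}\|w_j\|_2+N_j^{-1/2}N_i^{1/2}\|u_{ij}\|_2+N_j^{-1/2}\omega_{ij}N_i^{-1/2}\right).$$

By (A3) and (A9), the sum of these errors over $i$ is $O(\|w_j\|_2+N_j^{-1})$.

The vector $z_j-A_{ij}\eta_i^0$ is centered and independent of $\eta_i^0$. After the replacements, the $i$th term is therefore

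$$E[A_{ij}\eta_i^0\otimes A_{ij}\eta_i^0\otimes\eta_i^0].$$

Third moments of independent centered vectors add, so this is $O(N_i\|A_{ij}\|^2)=O(\omega_{ij}/N_i)$. Multiply by $n_j$ and sum over $i$ and $j$. By (A3) and (A7), the total is $O(S)$.

For the third case, put $\bar z=\sum_jn_jz_j/n'$ and $M^0=\sum_j\eta_j^0$. By (A3), each $e(0,\xi_k)$ enters $\bar z$ with a coefficient of norm $O(1/n)$. Thus $\|\bar z\|_4\le Cn^{-1/2}$ and $n'E[\bar z\otimes\bar z\otimes M^0]=O(1)$. By (A6) and (A7), $\|M-M^0\|_2\le CS$ and $\|\bar x-\bar z\|_2\le CS/n$. Replacing $\bar z$ and $M^0$ by $\bar x$ and $M$ therefore changes the expression by $O(S)$.

*Part 4 (Proof of c).* In the fixed-budget schedule, $N_S\le C$. Every term of (A4a) has bounded covariance with $M$. This follows from (A11), from $\|x_J^+\|_2\|M\|_2\le C$, and from $E(\eta_SM^T)=E(\eta_S\eta_S^T)$.

In the open-ended schedule, take $f(x)=x$ in (A10). By (A3), (A6), (A8), and (A9),

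$$E(x_jM^T)=P_j+O(N_j^{-1/2}),\qquad P_j=E[z_j(M^0)^T].$$

Here $P_1=0$ and $P_{j+1}=(I-aH)P_j-a\Sigma$, so $P_j=-H^{-1}\Sigma+O(\rho^j)$. Consequently

$$E(x_jM^T)=-H^{-1}\Sigma+O(N_j^{-1/2}).$$

The coefficients of the $x_j$ in the first three terms of (A4b) sum to zero. Those terms therefore contribute $O(N_S^{1/2})$. For the last two terms, (A11) and C.3′ give

$$n_SE[g(x_S)M^T]=-n_S\Sigma+O(N_S^{1/2}),\qquad E(\eta_SM^T)=n_S\Sigma+O(N_S^{1/2}).$$

Their leading parts cancel. Q.E.D.

### Proof of Theorems 3a and 3b

By (2.2) and (A5), $n'\hat\theta_n=-H^{-1}M+D$, where

$$D=(H^{-1}-\hat B)Y+\sum_jn_j(\hat T-T)[x_j,x_j]-H^{-1}\sum_jn_j\tilde r(x_j)-n'\hat T[\bar x,\bar x].$$

The main and auxiliary runs use disjoint, deterministically assigned sets of the $\xi_k$, and neither uses the other's data. They are therefore independent. Lemmas 2–4, with (A1) and (A2), give

$$E\|D\|^2\le C\left(m^{-(s-1)/s}N_S+m^{-(s-2)/s}S^2+1\right)\le Cm.$$

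This proves the second inequality in (4.1).

Condition on the auxiliary run and apply Lemma 4b) and c). This gives

$$|E(D^TH^{-1}M)|\le C\left(m^{-(s-1)/(2s)}N_S^{1/2}+S\right)\le Cm.$$

By Lemma 4a), $E\|H^{-1}M\|^2=n'V+O(S)$. Hence $E\|\hat\theta_n\|^2=V/n'+O(m/n^2)$. Since $n-n'\le Cm$ and $m\asymp m_n$, the first inequality in (4.1) follows. Q.E.D.

## Appendix B
## Proofs of the Lower Bounds

### A Parametric Family

Translate so that $\theta_1=0$, and rescale the measurements so that $\sigma=1$. This only changes the fixed constants. We may assume that the risks in question are finite.

Put $\lambda_0=(\lambda+\Lambda)/2$. Fix a smooth function $\psi$ with $\psi(z)=z$ on $[-1,1]$, $|\psi|\le2$, and compactly supported derivative. For $0<h\le1$, let $\chi(x)=h\psi(x/h)$.

Consider functions $g$ whose first component depends only on the first coordinate $x$ and equals

$$g_1(x)=\lambda_0x-\tau_0+\tau_1\chi(x)+\tau_2\chi(x)^2,$$

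where

$$|\tau_0|\le\epsilon h,\qquad |\tau_1|\le\epsilon h^{s-1},\qquad |\tau_2|\le\epsilon h^{s-2}.$$

For $l\ge2$, the $l$th component is $\lambda_0$ times the $l$th coordinate minus a parameter $t_l\in[-\epsilon,\epsilon]$.

Each such $g$ is a gradient. For $1\le k\le s$, the $k$th derivative of $\tau_1\chi+\tau_2\chi^2$ is $O(\epsilon h^{s-k})$. Hence, for a small $\epsilon$ independent of $h$, the family lies in $\mathcal G$, and the root $\vartheta$ of $g_1$ satisfies $|\vartheta|\le\epsilon h/\lambda<h$. Fix this $\epsilon$. No constant below depends on $h$ or on the procedure.

Put

$$\mu=1/g_1'(\vartheta)=(\lambda_0+\tau_1+2\tau_2\vartheta)^{-1}\in[1/\Lambda,1/\lambda].$$

Then $V(g)=\mu^2+(p-1)/\lambda_0^2$ and $\nabla_\tau\vartheta=\mu(1,-\vartheta,-\vartheta^2)$. Both $\vartheta$ and $\mu$ have bounded first derivatives in $\tau$.

Give the parameters independent priors, using the density $b^{-1}\cos^2(\pi t/2b)$ on an interval $[-b,b]$. This density has Fisher information $\pi^2/b^2$. Let $\phi$ be the prior density of $\tau$. From now on, expectations include the prior.

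Let $x_i$, $y_i$, and $e_i=y_i-g_1(x_i)$ be the first coordinates of the $i$th point, measurement, and noise. Put

$$X_i=\chi(x_i)-\vartheta,\qquad U_k=\sum_{i\le k}EX_i^2.$$

Note that $|X_i|\le3h$.

### A Basic Inequality

For a smooth vector field $v(\tau)$, define the score of the first $k$ measurements by

$$\Psi_v=\sum_{i\le k}(v\cdot\nabla_\tau g_1)(x_i)\,e_i+\frac{\operatorname{div}(v\phi)}\phi.$$

The rule for choosing the points does not depend on $\tau$, and $\phi$ vanishes on the boundary of its box. Integration by parts in $\tau$, with the data fixed, therefore gives

$$E(F\Psi_v)=-E(v\cdot\nabla_\tau F). \tag{B1}$$

This holds for every square-integrable function $F$ of $\tau$, the first $k$ measurements, and the procedure's random numbers that is smooth in $\tau$ with integrable derivative. The summands of $\Psi_v$ are orthogonal, so

$$E\Psi_v^2=\sum_{i\le k}E\big[(v\cdot\nabla_\tau g_1)(x_i)^2\big]+E\left[\left(\frac{\operatorname{div}(v\phi)}\phi\right)^2\right]. \tag{B2}$$

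Apply the same two identities to the parameter $t_l$. With the Cauchy–Schwarz inequality, they show that coordinate $l\ge2$ has Bayes risk at least

$$\frac{\lambda_0^{-2}}{k+\pi^2/\epsilon^2}\ge\frac{1}{\lambda_0^2k}-\frac C{k^2}.$$

Hence the first coordinate $\check\vartheta_k$ of the estimate satisfies

$$k^2E(\check\vartheta_k-\vartheta)^2\le kE\mu^2+\mathcal E_k+C. \tag{B3}$$

For $0\le\gamma\le1/(9h^2)$, take

$$v=\mu\,(1-\gamma\vartheta^2,\ -2\gamma\vartheta,\ \gamma),$$

and write $\Psi^\gamma$ for its score. Direct calculation gives

$$v\cdot\nabla_\tau\vartheta=\mu^2,\qquad (v\cdot\nabla_\tau g_1)(x_i)=-\mu(1-\gamma X_i^2).$$

By (B1),

$$E[(\check\vartheta_k-\vartheta)\Psi^\gamma]=E\mu^2. \tag{B4}$$

The components of $v$ are $O(1)$, $O(\gamma h)$, and $O(\gamma)$, and its divergence is $O(1+\gamma)$. The prior term in (B2) is therefore $O(h^{-2}+\gamma^2h^{4-2s})$. Since $(1-\gamma X_i^2)^2\le1-\gamma X_i^2$,

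$$E(\Psi^\gamma)^2\le kE\mu^2-\gamma U_k/\Lambda^2+C(h^{-2}+\gamma^2h^{4-2s}). \tag{B5}$$

Expanding the square below and using (B3)–(B5), we obtain

$$E\big[k(\check\vartheta_k-\vartheta)-\Psi^\gamma\big]^2+\frac{\gamma U_k}{\Lambda^2}\le\mathcal E_k+C(h^{-2}+\gamma^2h^{4-2s}). \tag{B6}$$

### Proof of Theorem 4a (Fixed Budget)

The quantity $\chi(x_i)$ is itself an estimate of $\vartheta$ based on $i-1$ measurements. Apply (B4) and (B5) to it with $\gamma=0$. The Cauchy–Schwarz inequality gives $EX_i^2\ge C^{-1}(i+h^{-2})^{-1}$. Summing over $i$ gives $U_n\ge C^{-1}\log(nh^2/2)$.

Choose $h=(\log n)^{-1/(2s-2)}$. For large $n$, $U_n\ge c_1\log n=c_1h^{2-2s}$ with $c_1>0$. Take $\gamma=\gamma_0h^{-2}$ in (B6), where $0<\gamma_0\le1/9$. Then

$$\mathcal E_n\ge\left(\frac{c_1\gamma_0}{\Lambda^2}-C\gamma_0^2\right)h^{-2s}-Ch^{-2}.$$

For a small fixed $\gamma_0$, the coefficient of $h^{-2s}=(\log n)^{s/(s-1)}$ is positive. The last term has smaller order. Q.E.D.

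### Proof of Theorem 4b (Open-Ended)

Let $\mathcal E=\max\{1,\max_{n/2\le k\le n}\mathcal E_k\}$, and choose $h=\mathcal E^{-1/(2s)}$. Taking $k=n$ and $\gamma=1/(9h^2)$ in (B6) gives

$$U_n\le Ch^{2-2s}. \tag{B7}$$

Since the procedure is open-ended, the same points serve every $k\le n$, and so $U_k\le U_n$.

Put $M_k=\sum_{i\le k}e_i$, and define

$$W_k=\sum_{i\le k}\big[y_i-\lambda_0(x_i-\chi(x_i))\big]=M_k+\sum_{i\le k}\left(\frac{X_i}\mu+\tau_2X_i^2\right). \tag{B8}$$

The first expression shows that $W_k$ depends only on the data. The second follows by expanding the quadratic $(\lambda_0+\tau_1)z-\tau_0+\tau_2z^2$ about its root $\vartheta$. We show first that a small excess forces $W_k$ to be small, and then that (B7) prevents it from being small at all times.

*Part 1.* Fix $k\in[n/2,n]$, and put $Z=k(\check\vartheta_k-\vartheta)+\mu M_k$. The score $\Psi^0$ differs from $-\mu M_k$ by a term of $L^2$ norm $O(1/h)$. By (B6) with $\gamma=0$,

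$$\|Z\|_2\le Ch^{-s}.$$

Now take $v=(\vartheta,1,0)$, which changes the slope at the root without moving the root. Indeed,

$$v\cdot\nabla_\tau\vartheta=0,\qquad v\cdot\nabla_\tau\mu=-\mu^2,\qquad (v\cdot\nabla_\tau g_1)(x_i)=X_i.$$

By (B2) and (B7), $\|\Psi_v\|_2\le Ch^{1-s}$. With the data fixed,

$$v\cdot\nabla_\tau Z=-\mu^2M_k-\mu\sum_{i\le k}X_i=-\mu^2\Big(W_k-\tau_2\sum_{i\le k}X_i^2\Big).$$

Apply (B1) with $F=Z\operatorname{sign}W_k$. This is smooth in $\tau$ because $W_k$ depends only on the data. We obtain

$$E|W_k|\le C\|Z\|_2\|\Psi_v\|_2+Ch^{s-2}U_k\le Ch^{1-2s},\qquad n/2\le k\le n. \tag{B9}$$

*Part 2.* Let $1\le\ell\le n/4$ be an integer. The interval $[n/2,n]$ contains at least $n/(4\ell)$ disjoint blocks $(k,k+\ell]$ with integer endpoints. On one of them, $\sum_iEX_i^2\le4\ell U_n/n$.

The increment $M_{k+\ell}-M_k$ is $N(0,\ell)$, so its mean absolute value is $(2\ell/\pi)^{1/2}$. Also $|X_i/\mu+\tau_2X_i^2|\le C|X_i|$. Take increments in (B8) over the chosen block. By (B7), (B9), and the Cauchy–Schwarz inequality,

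$$\ell^{1/2}\le C_1h^{1-2s}+C_1\ell^{1/2}\left(\frac{\ell h^{2-2s}}n\right)^{1/2}$$

for some constant $C_1\ge1$.

Choose $\ell=\lfloor nh^{2s-2}/(4C_1^2)\rfloor$, which is at most $n/4$. The last term is then at most $\ell^{1/2}/2$, so $\ell\le4C_1^2h^{2-4s}$. This inequality also holds if $\ell=0$. It follows that

$$n\le Ch^{4-6s}=C\mathcal E^{(3s-2)/s}.$$

For large $n$ this forces $\mathcal E>1$, and the theorem follows. Q.E.D.
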